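\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sample sizes for exact fit of simple finite mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How large must a sample from a mixture of $k$ known components be before maximum likelihood gives every component a positive weight? Only then does the estimate have the exact fit property described by Tasche (2014). For equally likely, perfectly separated classes the answer is the coupon collector's $k\log k$. We show that for overlapping classes it can be larger by a power of $k$, and we determine this power exactly. Among models whose generalised $R^2$ is at least $r$, the worst-case sample size is $k^{\alpha(r)+o(1)}$ for an explicit function $\alpha$. There is a phase transition at $r=1/2$. Above it, order $k\log k$ observations suffice. Below it, $\alpha(r)>1$, with $\alpha(1/9)=9/8$ and $\alpha(r)\to5/4$ as $r\to0$. The obstacle is an accumulation of second-order biases of maximum likelihood. The Scaled Probability Average estimator is not affected by it.
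\end{abstract}

\section{Introduction}
\label{se:intro}

Maximum likelihood (ML) has long been used to estimate the weights of a \emph{simple} finite mixture, ie one whose component densities are known \cite{peters}. In machine learning it is a standard method for finding the class proportions of an unlabelled test set \cite{saerens,garg}. Tasche \cite{tasche} observed that if all estimated weights are positive, the test distribution is \emph{exactly} a mixture, with these weights, of distributions that have the original density ratios. He read the absence of a positive solution as a sign that these ratios do not describe the test data, or that fewer classes should be modelled.

This note shows how far exact fit carries over from populations to samples. We measure the discriminatory power of the features by a multi-class version of the coefficient $R^2$ from \cite{tasche}. Let
\begin{equation}\label{eq:rho}
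\rho(\kappa)\ =\ \sup_{x>0}\frac{\sinh^2(\kappa x)}{\sinh^2(\kappa x)+\cosh^2x},\qquad 0\le\kappa\le1.
\end{equation}
Our main result is that for $0<\kappa\le1$, in the worst case over correctly specified models with $k$ equally likely classes and $R^2\ge\rho(\kappa)$, the sample size needed for an exact fit is
$$k^{(5-\kappa)/4+o(1)}.$$
The normal approximation of the ML estimator would suggest order $k\log k$ for every fixed $R^2>0$. The non-asymptotic error bounds known to us do not guarantee an exact fit below order $k^2$.

Section~\ref{se:upper} sets out the problem, reviews earlier work and proves the upper bound. Section~\ref{se:lower} constructs mixtures which show that this bound cannot be improved. Section~\ref{se:appl} combines the two results and compares ML with the Scaled Probability Average. We sum up in Section~\ref{se:concl}.

\section{The exact fit property in samples}
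\label{se:upper}

We work throughout with a correctly specified model.

\begin{assumption}\label{as:basic}
$f_1,\ldots,f_k$, $k\ge2$, are probability densities with respect to a measure $\mu$. The weights $p_1,\ldots,p_k$ are positive and sum to $1$, and $p_{\min}$ is the smallest of them. The observations $\omega_1,\omega_2,\ldots$ are independent with density $g=\sum_ip_if_i$. Write $\xi_t=\bigl(f_i(\omega_t)/g(\omega_t)\bigr)_{i=1,\ldots,k}$ and $J=\E[\xi_1\xi_1^T]$.
\end{assumption}

Let $\one$ be the vector of ones. We say that the sample $\omega_1,\ldots,\omega_n$ \emph{has an exact fit} if there is $q\in(0,\infty)^k$ with
\begin{equation}\label{eq:fit}
\frac1n\sum_{t=1}^n\frac{\xi_t}{\langle q,\xi_t\rangle}\ =\ \one.
\end{equation}
Then $\sum_iq_i=1$, and for each $i$ the masses $\xi_{ti}/(n\langle q,\xi_t\rangle)$ form a probability distribution on the sample. These $k$ distributions have the same ratios as the $f_i$, and their $q$-mixture is the empirical distribution. This is Theorem~1 of \cite{tasche} for an empirical measure.

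Equation \eqref{eq:fit} characterises the positive maximisers of the concave function
\begin{equation}\label{eq:lik}
q\ \mapsto\ \frac1n\sum_{t=1}^n\log\langle q,\xi_t\rangle-\sum_{i=1}^kq_i.
\end{equation}
An exact fit therefore exists if and only if some ML estimate has all weights positive. It is unique if $\xi_1,\ldots,\xi_n$ span $\mathbb{R}^k$, and we then denote it by $\widehat p^{(n)}$.

The matrix $\diag(p)J$ is the matrix $M$ of Proposition~1 in \cite{tasche}, evaluated at the priors $p$. We write $R^2\in[0,1]$ for its smallest eigenvalue. Thus, in the semidefinite order,
\begin{equation}\label{eq:R2}
R^2\ge r\quad\iff\quad J\succeq r\,\diag(p)^{-1}.
\end{equation}
Equivalently, the features explain at least the share $r$ of the variance of every function of the class. For $k=2$, $R^2$ is the coefficient $R_0^2$ of Corollary~1 in \cite{tasche}.

\medskip
\noindent\textbf{Problem.} \emph{For $0<r\le1$, let $n(k,r)$ be the least integer such that, in every model with $k$ equal weights and $R^2\ge r$, a sample of any given size $n\ge n(k,r)$ has an exact fit with probability at least $1/2$. How fast does $n(k,r)$ grow with $k$?}
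\medskip

Two lines of earlier work come closest to this problem.
\begin{itemize}
\item \textbf{Error bounds for mixture weights.} Garg et al.\ \cite{garg} bound the Euclidean error of ML in terms of the smallest eigenvalue of the Hessian. For positive weights, Bing et al.\ \cite{bing} obtain an $\ell_1$ error of order $\sqrt{k/n}$ once $n$ is of order $p_{\min}^{-3}\log k$, both up to condition numbers. Bounds of order $\sqrt{k/n}$ in the Fisher norm are available for self-concordant losses \cite{ostrovskii}. With equal weights, even a bound of this last kind ensures positivity only when $n$ is of order $k^2$.
\item \textbf{Bias in growing dimension.} Neyman and Scott \cite{neyman} showed that many small biases can ruin an ML estimate. For functionals of general $Z$-estimators in dimension $k$, Lin et al.\ \cite{lin} identify a barrier to $\sqrt n$-consistency at $n\approx k^2$ and show that after a jackknife correction $n\gg k^{3/2}$ suffices. For mixture weights and fixed $k$, it is classical that the bias of order $1/n$ vanishes (see \cite{amari}).
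\end{itemize}

We start from a very large sample and delete one observation at a time. The link between the jackknife and reverse martingales that we use is known from Sen \cite{sen}. The first lemma is a deterministic, dimension-free counterpart of the vanishing first-order bias. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

\begin{lemma}\label{le:loo}
Let $\phi_1,\ldots,\phi_N\in\mathbb{R}^k$ satisfy $\sum_t\phi_t\phi_t^T=I$ and $|\phi_t|^2\le\ell\le1/10$. Then there are vectors $d_t$ with $|d_t|\le2|\phi_t|$ such that
\begin{itemize}
\item[a)] $\sum_{u\ne t}\phi_u/(1-\langle\phi_u,d_t\rangle)=\sum_u\phi_u$ for every $t$;
\item[b)] $\sum_td_td_t^T\preceq4I$;
\item[c)] $\sum_td_t=\sum_t(1+c_t)\,\phi_t$, where $|c_t|\le C\,\ell\,|\phi_t|^2$ for an absolute constant $C$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Phi$ be the matrix with columns $\phi_t$, so that $\Phi\Phi^T=I$. Fix $t$. For $|d|\le2|\phi_t|$ put $x_u=\langle\phi_u,d\rangle$ and
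$$F(d)\ =\ (1+x_t)\,\phi_t-\sum_{u\ne t}\frac{x_u^2}{1-x_u}\,\phi_u.$$
Since $|x_u|\le2\ell\le1/5$ and $\sum_ux_u^2=|d|^2$, we have
$$|F(d)-\phi_t|\ \le\ 2\ell|\phi_t|+\tfrac52\ell|d|\ \le\ 7\ell|\phi_t|.$$
By Brouwer's theorem, $F$ has a fixed point $d_t$ in the ball $|d|\le2|\phi_t|$, and $|d_t-\phi_t|\le7\ell|\phi_t|$.

For all $u,t$ write $x_{ut}=\langle\phi_u,d_t\rangle$ and $e_{ut}=x_{ut}^2/(1-x_{ut})\ge0$. As $d_t=\sum_ux_{ut}\phi_u$, the fixed point equation reads
$$\phi_t\ =\ \sum_{u\ne t}\frac{x_{ut}}{1-x_{ut}}\,\phi_u.$$
This proves a). Taking the inner product with $d_t$ gives $x_{tt}=\sum_{u\ne t}e_{ut}$. Hence
\begin{equation}\label{eq:generator}
d_t\ =\ \phi_t+\sum_ue_{ut}\,(\phi_t-\phi_u).
\end{equation}
Let $D$ be the matrix with columns $d_t$. The column sums of $(e_{ut})$ are at most $\frac54|d_t|^2\le5\ell$. Its row sums are at most $\frac54|D^T\phi_u|^2\le\frac54\ell\|D\|^2$. By the Schur test its norm is at most $\frac52\ell\|D\|$, so \eqref{eq:generator} yields $\|D-\Phi\|\le5\ell+\frac52\ell\|D\|$. It follows that $\|D\|\le2$, which is b), and that $\|D-\Phi\|\le10\ell$.

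Summing \eqref{eq:generator} over $t$ gives the identity in c) with $c_t=\sum_ue_{ut}-\sum_ue_{tu}$. The two sums agree to leading order:
\begin{align*}
\sum\nolimits_ue_{ut}&=(1+O(\ell))\,|d_t|^2=(1+O(\ell))\,|\phi_t|^2,\\
\sum\nolimits_ue_{tu}&=(1+O(\ell))\,|D^T\phi_t|^2=(1+O(\ell))\,|\phi_t|^2,
\end{align*}
where the last step uses $|\Phi^T\phi_t|=|\phi_t|$. This proves c).
\end{proof}

The function $\rho$ from \eqref{eq:rho} limits how strongly the small terms $c_t$ can pile up on one class. For $0<\kappa<1$ the ratio in \eqref{eq:rho} tends to $0$ as $x\to0$ or $x\to\infty$, locally uniformly in $\kappa$, so the supremum is attained. The ratio is continuous and strictly increasing in $\kappa$. It follows that $\rho$ is a continuous increasing bijection from $[0,1]$ to $[0,1/2]$.

The next proof uses a two-point inequality, a technique familiar from the $L^p$ theory of symmetric Markov semigroups (eg \cite{liskevich}).

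\begin{lemma}\label{le:inverse}
Let $0\le\kappa\le1$ and $s=2/(1-\kappa)\in[2,\infty]$. Let $K$ be a row-stochastic matrix such that $(m_iK_{ij})$ is symmetric for some $m_1,\ldots,m_k>0$. Put $\|v\|_s=(\sum_im_i|v_i|^s)^{1/s}$ and $\|v\|_\infty=\max_i|v_i|$. If all eigenvalues of $K$ are at least $r>\rho(\kappa)$, then
$$\|Kv\|_s\ \ge\ (r-\rho(\kappa))\,\|v\|_s,\qquad v\in\mathbb{R}^k.$$
\end{lemma}

\begin{proof}
The matrix $A=\diag(m)(K-rI)$ is positive semidefinite. Hence $K_{ii}\ge r$, and all entries of $A$ are non-negative. Its row sums are $(1-r)m_i$. For $\kappa=1$, a coordinate at which $|v_i|$ is largest gives $\|Kv\|_\infty\ge(2r-1)\|v\|_\infty$, which suffices.

Let $\kappa<1$ and $\gamma=\rho(\kappa)/(1-\rho(\kappa))$. By \eqref{eq:rho}, $\sinh^2(\kappa y/2)\le\gamma\cosh^2(y/2)$ for all real $y$. In other words, $0\le\cosh(\kappa y)-1\le\gamma(1+\cosh y)$. Therefore
\begin{equation}\label{eq:twopoint}
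|\cosh(\kappa y)-1-\gamma|\ \le\ \gamma\cosh y.
\end{equation}
Put $z_i=\mathrm{sign}(v_i)|v_i|^{s/2}$ and $v_i^\ast=\mathrm{sign}(v_i)|v_i|^{s-1}$. If $z_iz_j\ne0$, then \eqref{eq:twopoint} with $e^y=|z_i/z_j|$ gives
$$\frac{v_i^\ast v_j+v_j^\ast v_i}2\ =\ z_iz_j\cosh(\kappa y)\ \ge\ (1+\gamma)z_iz_j-\gamma\,\frac{z_i^2+z_j^2}2.$$
The inequality between the outer terms also holds if $z_iz_j=0$. Multiply by $A_{ij}$ and sum. Since $z^TAz\ge0$, we obtain
$$\sum_im_iv_i^\ast(Kv)_i\ \ge\ \bigl(r-\gamma(1-r)\bigr)\|v\|_s^s\ =\ \frac{r-\rho(\kappa)}{1-\rho(\kappa)}\,\|v\|_s^s.$$
By H\"older's inequality the left-hand side is at most $\|v\|_s^{s-1}\|Kv\|_s$.
\end{proof}

We shall use two standard tail bounds.
\begin{itemize}
\item \textbf{Freedman's inequality \cite{freedman}.} Suppose a martingale starts at $0$, its increments are bounded by $b$ in absolute value, and its conditional variances sum to at most $\sigma^2$. Then its absolute value ever reaches $z>0$ with probability at most $2\exp(-z^2/(2\sigma^2+2bz))$.
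\item \textbf{Matrix Chernoff bound \cite{tropp}.} Let $S$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $b$, with $\E[S]\succeq aI$. For $0<\tau<1$, the relation $S\succeq(1-\tau)aI$ fails with probability at most $k\exp(-\tau^2a/(2b))$.
\end{itemize}
The upper bound holds for arbitrary weights and controls the relative error of each of them.

\begin{theorem}\label{th:upper}
Let $0\le\kappa\le1$ and $\rho(\kappa)<r\le1$. There is a constant $C_0=C_0(\kappa,r)$ with the following property. Suppose that Assumption~\ref{as:basic} holds with $R^2\ge r$, that $\delta,\varepsilon\in(0,1/2]$, and that
\begin{equation}\label{eq:size}
n\,p_{\min}\ \ge\ C_0\left(\frac{\log(k/\varepsilon)}{\delta^2}+\frac{k^{(1-\kappa)/4}}{\sqrt\delta}\right).
\end{equation}
Then with probability at least $1-\varepsilon$, for all $N\ge n$ simultaneously, the first $N$ observations have a unique exact fit and $\max_i|\widehat p_i^{(N)}/p_i-1|\le\delta$.
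\end{theorem}

\begin{proof}
Here $c$ and $C$ denote positive constants depending only on $\kappa$ and $r$. Put $\lambda=np_{\min}$, $s=2/(1-\kappa)$ and $r'=(r+\rho(\kappa))/2$. Choose $\tau\in(0,1/2]$ with $r(1-\tau)^2\ge r'(1+\tau)^2$. At the cost of a larger $C_0$ we may assume $\delta\le\tau$. Call $N$ \emph{good} if
\begin{equation}\label{eq:gram}
\sum_{t\le N}\xi_t\xi_t^T\ \succeq\ (1-\tau)\,rN\,\diag(p)^{-1}
\end{equation}
and the first $N$ observations have an exact fit with $\max_i|\widehat p_i^{(N)}/p_i-1|\le\delta$.

\emph{Step 1: the Gram matrices.} The non-negative numbers $p_i\xi_{ti}$ sum to $1$ over $i$, so $\sum_ip_i\xi_{ti}^2\le1/p_{\min}$. Apply the matrix Chernoff bound, with $\tau/2$ in place of $\tau$, to the outer products of the vectors $\diag(p)^{1/2}\xi_t$ at the sample sizes $\lceil(1+\tau/2)^jn\rceil$, $j\ge0$. The left-hand side of \eqref{eq:gram} increases with $N$, and $(1-\tau/2)/(1+\tau/2)\ge1-\tau$. Hence \eqref{eq:gram} holds for all $N\ge n$ outside an event of probability at most
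$$\sum_{j\ge0}k\exp\bigl(-c(1+\tau/2)^j\lambda\bigr)\ \le\ Cke^{-c\lambda}.$$

\emph{Step 2: deleting one observation.} Suppose $N>n$ is good. Put
$$m=N\widehat p^{(N)},\qquad y_t=\frac{\xi_t}{\langle m,\xi_t\rangle},\qquad H=\sum_{t\le N}y_ty_t^T,\qquad\ell=\frac1{r'\min_im_i}.$$
Then $\langle m,y_t\rangle=1$ and $Hm=\sum_ty_t=\one$. From \eqref{eq:gram}, $\langle m,\xi_t\rangle\le(1+\tau)N$ and $m_i\ge(1-\tau)Np_i$ we get
\begin{equation}\label{eq:H}
H^{-1}\preceq\frac{\diag(m)}{r'},\qquad\frac{(H^{-1})_{ii}}{m_i^2}\le\ell,\qquad\frac1N\le\ell\le\frac C{Np_{\min}}.
\end{equation}
In particular $\ell\le1/10$ if $C_0$ is large. The vectors $\phi_t=H^{-1/2}y_t$ satisfy $\sum_t\phi_t\phi_t^T=I$ and $|\phi_t|^2\le\sum_im_iy_{ti}^2/r'\le\ell$. Take $d_t$ and $c_t$ from Lemma~\ref{le:loo} and define
$$m^{(t)}=m-H^{-1/2}d_t,\qquad a_{ti}=(H^{-1/2}d_t)_i/m_i.$$
By \eqref{eq:H} and Lemma~\ref{le:loo},
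\begin{equation}\label{eq:a}
|a_{ti}|\le2\ell,\qquad\sum_ta_{ti}^2\le4\ell.
\end{equation}
Thus $m^{(t)}$ is positive. As $\langle m^{(t)},y_u\rangle=1-\langle\phi_u,d_t\rangle$, part a) of the lemma says that $\sum_{u\ne t}\xi_u/\langle m^{(t)},\xi_u\rangle=\one$. So $m^{(t)}/(N-1)$ is an exact fit of the sample without $\omega_t$. It is unique because $\sum_{u\ne t}\phi_u\phi_u^T\succeq(1-\ell)I$.

\emph{Step 3: the average effect of a deletion.} Let $K=H\diag(m)$. This matrix satisfies the hypotheses of Lemma~\ref{le:inverse} with $r'$ in place of $r$. By Lemma~\ref{le:loo}~c) and $H^{-1}\one=m$,
$$\sum_ta_{ti}=1+v_i,\qquad\text{where}\quad Kv=\sum_tc_ty_t.$$
Let $s<\infty$. We apply Jensen's inequality with the weights $y_{ti}$, which sum to $1$ over $t$, and then use $\sum_t|\phi_t|^2=k$:
$$\|Kv\|_s^s\ \le\ \sum_im_i\sum_ty_{ti}|c_t|^s\ =\ \sum_t|c_t|^s\ \le\ Ck\,\ell^{2s-1}.$$
Since $1/m_i\le\ell$, Lemma~\ref{le:inverse} gives
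\begin{equation}\label{eq:v}
|v_i|\ \le\ Ck^{1/s}\ell^2\ =\ Ck^{(1-\kappa)/2}\ell^2.
\end{equation}
For $s=\infty$, \eqref{eq:v} follows in the same way from $\|Kv\|_\infty\le\max_t|c_t|\le C\ell^2$.

\emph{Step 4: reversing time.} Let $\mathcal F_N$ be generated by the empirical measure of $\xi_1,\ldots,\xi_N$ together with $\xi_{N+1},\xi_{N+2},\ldots$ These $\sigma$-fields increase as $N$ decreases, and the event that $N$ is good belongs to $\mathcal F_N$. Fix $i$. For $N>n$ put
$$\eta_N=\bigl(\widehat p_i^{(N-1)}-\widehat p_i^{(N)}\bigr)/p_i\quad\text{if $N$ is good},\qquad\eta_N=0\quad\text{otherwise}.$$
By Step~2, $\eta_N$ is well-defined and $\mathcal F_{N-1}$-measurable. If $N$ is good, exchangeability shows that the conditional law of $\eta_N$ given $\mathcal F_N$ is that of
$$\frac{\widehat p_i^{(N)}}{p_i}\cdot\frac{1-Na_{ti}}{N-1},\qquad t\text{ uniform on }\{1,\ldots,N\}.$$
Hence \eqref{eq:H}, \eqref{eq:a} and \eqref{eq:v} imply
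$$|\eta_N|\le\frac C{Np_{\min}},\qquad\E[\eta_N^2\,|\,\mathcal F_N]\le\frac C{N^2p_{\min}},\qquad\bigl|\E[\eta_N\,|\,\mathcal F_N]\bigr|\le\frac{Ck^{(1-\kappa)/2}}{N^3p_{\min}^2}.$$
Summed over $N>n$, the absolute conditional means are at most $Ck^{(1-\kappa)/2}/\lambda^2$. By \eqref{eq:size} this is at most $\delta/3$ if $C_0$ is large.

Fix $N_0>n$. The partial sums of $\eta_N-\E[\eta_N\,|\,\mathcal F_N]$, taken from $N=N_0$ down to $n+1$, form a martingale. Its increments and its total conditional variance are at most $C/\lambda$. By Freedman's inequality, these martingales stay in $[-\delta/3,\delta/3]$ for all $i$, outside an event of probability at most $2ke^{-c\delta^2\lambda}$.

As the sample size grows, the functions \eqref{eq:lik} converge almost surely, locally uniformly on $(0,\infty)^k$, to a strictly concave function with maximum at $p$. So, with probability tending to $1$ as $N_0\to\infty$, the first $N_0$ observations have an exact fit whose relative errors are at most $\delta/3$.

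On the intersection of these events and that of Step~1, downward induction shows that every $N\in[n,N_0]$ is good. Indeed, $N_0$ is good. If $N+1,\ldots,N_0$ are good, then $\widehat p^{(N)}$ exists by Step~2, and $\widehat p_i^{(N)}/p_i-1$ is the sum of the error at $N_0$, the conditional means and the martingale. Each of the three is at most $\delta/3$ in absolute value. Letting $N_0\to\infty$, all $N\ge n$ are good with probability at least $1-Cke^{-c\delta^2\lambda}\ge1-\varepsilon$.
\end{proof}

\begin{remark}
For equal weights and fixed $\delta$ and $\varepsilon$, the choice $\kappa=0$ shows that order $k^{5/4}$ observations suffice for every fixed $r>0$. The choice $\kappa=1$ shows that order $k\log k$ suffices for every fixed $r>1/2$.
\end{remark}

\section{Mixtures that need large samples}
\label{se:lower}

We now show that the trade-off between $\kappa$ and $r$ in Theorem~\ref{th:upper} is the best possible. The example contains many copies of a slightly biased two-class problem, and a chain of layers that passes their combined bias on to a few classes. The two-class problem is the following mixture on three points:
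$$\pi_\vartheta\ =\ \vartheta\,\pi_1+(1-\vartheta)\,\pi_0\ =\ \Bigl(\frac\vartheta2,\ \frac{1+\vartheta}4,\ \frac{3(1-\vartheta)}4\Bigr),\qquad0\le\vartheta\le1.$$

\begin{lemma}\label{le:bias}
Fix $\vartheta\in(0,1)$. Let $\widehat\vartheta\in[0,1]$ be the ML estimate from $\nu\ge1$ independent draws from $\pi_\vartheta$. Then, for some $c>0$,
$$\E[\widehat\vartheta]-\vartheta=-c\,\nu^{-2}+O(\nu^{-5/2}),\qquad\mathrm{var}[\widehat\vartheta]=O(\nu^{-1}).$$
\end{lemma}

\begin{proof}
The log-likelihood is strictly concave, so $\widehat\vartheta$ is unique. The score $(\pi_1-\pi_0)/\pi_\vartheta$ has mean $0$ and takes the three distinct values $1/\vartheta$, $1/(1+\vartheta)$ and $-1/(1-\vartheta)$. Let $U$ be the score divided by its standard deviation, and let $\Delta$ be $\widehat\vartheta-\vartheta$ multiplied by that standard deviation. Then $\pi_{\widehat\vartheta}=(1+\Delta U)\pi_\vartheta$.

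If $\sigma_1,\sigma_2,\sigma_3$ are the elementary symmetric functions of the three values of $U$, then $\sigma_3<0$ and $U^3=\sigma_1U^2-\sigma_2U+\sigma_3$. Hence $\mu_3=\E[U^3]=\sigma_1+\sigma_3$. Put $V=U^2-\mu_3U-1$ and $w=\E[V^2]>0$. Then $1,U,V$ is an orthogonal basis of $L^2(\pi_\vartheta)$, and
$$\E[U^2V]=w,\qquad\E[U^3V]=\sigma_1w,\qquad\E[UV^2]=(\sigma_1-\mu_3)w=-\sigma_3w.$$

Let $A$ and $B$ be the sample means of $U$ and $V$. The sample mean of any function $\psi$ is $\E[\psi]+A\,\E[U\psi]+B\,\E[V\psi]/w$. For $\psi=U/(1+zU)$ with small real $z$ we have
$$\E[\psi]=-z\,\E[U\psi],\qquad\E[U\psi]=1-\mu_3z+O(z^2),\qquad\E[V\psi]/w=-z+\sigma_1z^2+O(z^3).$$
The likelihood equation says that this sample mean vanishes at $z=\Delta$. For some constant $a$, it therefore takes the form
$$\Delta\ =\ A-B\bigl(\Delta+\sigma_3\Delta^2+a\Delta^3+O(\Delta^4)\bigr).$$
By the implicit function theorem and concavity, $\Delta$ is an analytic function of $(A,B)$ near the origin. Repeated substitution gives
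\begin{align*}
\Delta\ =\ A-AB&+(AB^2-\sigma_3A^2B)\\
&+(3\sigma_3A^2B^2-AB^3-aA^3B)+O(|A|^5+|B|^5).
\end{align*}
As $\Delta$, $A$ and $B$ are bounded, this holds for all samples. The remainder has expectation $O(\nu^{-5/2})$. Further, $\E[A]=\E[AB]=0$ and
$$\E[AB^2]=-\sigma_3w\,\nu^{-2},\qquad\E[A^2B]=w\,\nu^{-2},\qquad\E[A^2B^2]=w\,\nu^{-2}+O(\nu^{-3}).$$
Both $\E[AB^3]$ and $\E[A^3B]$ are $O(\nu^{-3})$ because $\E[UV]=0$. Thus $\E[\Delta]=\sigma_3w\,\nu^{-2}+O(\nu^{-5/2})$. The variance bound follows from $\Delta=O(|A|+|B|)$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $0<\kappa<1$ and $0<r<\rho(\kappa)$. There are constants $c_1,C_1>0$, depending only on $\kappa$ and $r$, such that for every sufficiently large $k$ there is a mixture of $k$ equally weighted densities on a finite set with the following two properties:
\begin{itemize}
\item[a)] $R^2\ge r$.
\item[b)] For every $n\le c_1k^{(5-\kappa)/4}$, a sample of size $n$ from this mixture has an exact fit with probability at most $C_1/\log k$.
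\end{itemize}
\end{theorem}

\begin{proof}
Again $c$, $C$ and the constants implied by $\asymp$ depend only on $\kappa$ and $r$.

\emph{Step 1: the model.} Let $x>0$ attain the supremum in \eqref{eq:rho}. Put $G=e^{4x}$ and $\beta=G^{-(1+\kappa)/2}$. Then $\beta\sqrt G<1<\beta G$ and
$$\frac{(1-\beta\sqrt G)^2}{(1+\beta)(1+\beta G)}\ =\ \rho(\kappa),$$
as is seen by multiplying numerator and denominator by $e^{2\kappa x}/4$. Fix $L\ge1$ so large that $G'=G+1/L$ satisfies $\beta\sqrt{G'}<1$ and
\begin{equation}\label{eq:choice}
(1-\beta\sqrt{G'})^2\ \ge\ r\,\Gamma,\qquad\text{where }\Gamma=(1+\beta)(1+\beta G').
\end{equation}
Let $k_j=\lceil LG^j\rceil$, so that $G_j=k_{j+1}/k_j\le G'$. Let $d$ be the largest odd integer with $k_0+\dots+k_{d-1}+2k_d\le k$. Then $k_d\asymp G^d\asymp k$.

For $j=0,\ldots,d$, \emph{layer} $j$ consists of $k_j$ classes. Each class in a layer $j<d$ owns one point of the feature space. Each class in layer $d$ has a \emph{partner} class outside the layers, with which it shares a \emph{block} of three points. Each of the remaining classes owns one point. All these points are distinct. The densities, with respect to counting measure, are as follows:
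\begin{itemize}
\item A class in layer $j\ge1$ spreads mass $\beta/(1+\beta)$ uniformly over the points owned by layer $j-1$. If $j<d$, it puts the other $1/(1+\beta)$ on its own point. If $j=d$, it distributes this mass over its block according to $\pi_1$.
\item A partner class has distribution $\pi_0$ on its block.
\item The classes in layer $0$ and the remaining classes are concentrated on their own points.
\end{itemize}

\emph{Step 2: proof of a).} By \eqref{eq:R2} we must show that
\begin{equation}\label{eq:form}
\sum_\omega\frac{\bigl(\sum_iw_if_i(\omega)\bigr)^2}{\sum_if_i(\omega)}\ \ge\ r\,|w|^2,\qquad w\in\mathbb{R}^k.
\end{equation}
Let $\overline w_j$ be the average of $w$ over layer $j$. Put $\beta_0=\beta/(1+\beta)$ and $\beta_j=\beta$ for $j\ge1$. Define $(Tw)_i=\beta_jG_j\overline w_{j+1}$ if $i$ is in a layer $j<d$, and $(Tw)_i=0$ otherwise. Then
$$|Tw|^2\ =\ \sum_{j<d}\beta_j^2G_j\,k_{j+1}\overline w_{j+1}^2\ \le\ \beta^2G'\,|w|^2.$$
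The point owned by a class $i$ in layer $j<d$ contributes to \eqref{eq:form} the amount $(w_i+(Tw)_i)^2$, divided by $(1+\beta)(1+\beta G_j)$ if $j\ge1$ and by $1+\beta_0G_0$ if $j=0$. In the block of a class $i$ with partner $i'$, the first point contributes $w_i^2/(2(1+\beta))$ and the third contributes $3w_{i'}^2/4$. The point of a remaining class $i$ contributes $w_i^2$. Since $\Gamma\ge2(1+\beta)$, the left-hand side of \eqref{eq:form} is at least
$$|w+Tw|^2/\Gamma\ \ge\ (1-\beta\sqrt{G'})^2\,|w|^2/\Gamma.$$
Now \eqref{eq:choice} gives a).

\emph{Step 3: a necessary condition for exact fit.} Let $n_b$ be the number of observations in block $b$. Let $\widehat\vartheta_b$ be the estimate of Lemma~\ref{le:bias} computed from them, with $\widehat\vartheta_b=0$ if $n_b=0$. For $1\le j<d$ let $S_j$ be the fraction of the sample that falls on the points owned by layer $j$. Define, for every sample,
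$$S_d=\frac1n\sum_bn_b\widehat\vartheta_b,\qquad W=k\sum_{j=1}^d(-\beta)^{j-1}S_j.$$
We claim that an exact fit requires $W>0$ and $n_b>0$ for all $b$.

Let $q$ be an exact fit and $h=\sum_iq_if_i$. By \eqref{eq:fit} and linearity,
\begin{equation}\label{eq:span}
\frac1n\sum_t\frac{f(\omega_t)}{h(\omega_t)}\ =\ \sum_\omega f(\omega)
\end{equation}
for every $f$ in the linear span of the $f_i$. By induction over the layers, this span contains the indicator of every owned point. Hence it also contains $\pi_0$ and $\pi_1$ on each block.

Applied to the indicators, \eqref{eq:span} shows that $h$ equals the sample frequency at each owned point. On the block $b$ of a class $i$ in layer $d$ we have $h=a\,\pi_\vartheta$ for some $a>0$ and $\vartheta\in(0,1)$ with $a\vartheta=q_i/(1+\beta)$. The choice $f=\pi_\vartheta$ in \eqref{eq:span} gives $n_b/n=a>0$. The choice $f=\pi_1-\pi_0$ gives the likelihood equation of the block, so $\vartheta=\widehat\vartheta_b$.

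If $Q_j$ denotes the sum of the $q_i$ over layer $j$, we have shown that
$$(1+\beta)S_j=Q_j+\beta Q_{j+1}\quad(1\le j<d),\qquad(1+\beta)S_d=Q_d.$$
The sum defining $W$ now telescopes to $kQ_1/(1+\beta)>0$. This proves the claim.

\emph{Step 4: small samples.} Put $\lambda=n/k$. Each $n_b$ is binomial with mean $\lambda(2+\beta)/(1+\beta)\in[\lambda,2\lambda]$. If $\lambda\le\frac1{10}\log k$, the expected number of empty blocks is at least $k_d(1-2/k)^n\ge ck^{7/10}$. The events that two given blocks are empty are negatively correlated, so the variance of this number does not exceed its mean. By Chebyshev's inequality, the probability that no block is empty is at most $Ck^{-7/10}$.

\emph{Step 5: larger samples.} Let $\frac1{10}\log k<\lambda\le c_1k^{(1-\kappa)/4}$. Given the $n_b$, the blocks contain independent samples from $\pi_{\vartheta_0}$, where $\vartheta_0=1/(2+\beta)$. Write
$$\E[n_b\widehat\vartheta_b\,|\,n_b]\ =\ \vartheta_0n_b+\varphi(n_b).$$
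By Lemma~\ref{le:bias}, $\varphi$ is bounded and $\varphi(\nu)\le-c/\nu$ for all $\nu$ above a constant $\nu_0$. The event $n_b\le\nu_0$ has probability at most $e^{-c\lambda}$, and the event $n_b\le4\lambda$ has probability at least $1/2$. Hence $\E[\varphi(n_b)]\le-c/\lambda$ for large $k$. Since $k_d\asymp k$, it follows that
$$\E[S_j]=\frac{k_j+\beta k_{j+1}}{(1+\beta)k}\quad(1\le j<d),\qquad\E[S_d]\le\frac{k_d}{(1+\beta)k}-\frac c{\lambda^2}.$$
As $d$ is odd and $\beta^{d-1}\asymp k^{-(1+\kappa)/2}$, telescoping gives
$$\E[W]\ \le\ k_1-c\,\frac{k^{(1-\kappa)/2}}{\lambda^2}\ \le\ -1,$$
provided $c_1$ is small enough. Here we used that $k_1=\lceil LG\rceil$ is a constant.

For $j<d$ we have $\mathrm{var}[S_j]\le\E[S_j]/n\le CG^j/(kn)$. The same bound holds for $j=d$. Indeed, by Lemma~\ref{le:bias} the conditional variance of $nS_d$ given the $n_b$ is at most $C\sum_bn_b\le Cn$. Its conditional mean $\sum_b(\vartheta_0n_b+\varphi(n_b))$ changes by at most $C$ when one observation is replaced. So it has variance at most $Cn$ by the Efron--Stein inequality. Thus $\mathrm{var}[S_d]\le C/n\asymp G^d/(kn)$.

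Because $\beta\sqrt G<1$, we conclude that
$$\sqrt{\mathrm{var}[W]}\ \le\ \frac C{\sqrt\lambda}\sum_{j\ge1}(\beta\sqrt G)^j\ \le\ \frac C{\sqrt\lambda}.$$
By Chebyshev's inequality, $W>0$ has probability at most $C/\lambda\le C/\log k$. Together with Steps~3 and~4 this proves b).
\end{proof}

\begin{remark}
\begin{itemize}
\item[a)] From one layer to the next, the bias per class grows by the factor $\beta G>1$, whereas the contribution of the noise to $W$ shrinks by the factor $\beta\sqrt G<1$. The condition $\beta G>1$ means that a class supplies less than half of the mass at its own point. This explains the transition at $R^2=1/2$.
\item[b)] In \cite{tasche} one of the densities is required to be strictly positive. Theorem~\ref{th:lower} holds even if all of them must be. Replace each $f_i$ by $(1-\eta)f_i+\eta g$ with a small $\eta>0$. This leaves $g$ and the linear span unchanged and multiplies $R^2$ by $(1-\eta)^2$. A positive combination of the new densities is a positive combination of the old ones. So, by \eqref{eq:span}, no sample gains an exact fit. It remains to start from a slightly larger $r$.
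\end{itemize}
\end{remark}

\section{Application to quantification problems}
\label{se:appl}

The two theorems determine the exponent in the problem of Section~\ref{se:upper} for every $r$.

\begin{corollary}\label{co:main}
For $0<r\le1/2$,
$$\lim_{k\to\infty}\frac{\log n(k,r)}{\log k}\ =\ \alpha(r)\ =\ \frac{5-\rho^{-1}(r)}4.$$
For $1/2<r\le1$, $n(k,r)$ is of exact order $k\log k$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:upper} with $\delta=\varepsilon=1/2$. For $r\le1/2$ let $\kappa$ increase to $\rho^{-1}(r)$, and for $r>1/2$ take $\kappa=1$. This gives the upper bounds.

For $r<1/2$ the lower bound follows from Theorem~\ref{th:lower} as $\kappa$ decreases to $\rho^{-1}(r)$. For $r\ge1/2$ take densities with disjoint supports. Then $R^2=1$, and an exact fit exists only if every class has been observed. By the coupon collector's theorem, $n(k,r)\ge(1-o(1))\,k\log k$.
\end{proof}

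For example, $\sinh^2(x/2)/\cosh^2x=(\cosh x-1)/(2\cosh^2x)$ has maximum $1/8$. Hence $\rho(1/2)=1/9$ and $\alpha(1/9)=9/8$.

In a quantification problem, the $f_i$ are the class-conditional feature densities and $p$ is the unknown vector of test set priors. Let $p^0$ be the vector of training set priors, and put $f=(f_1,\ldots,f_k)^T$ and $g_0=\langle p^0,f\rangle$. The Scaled Probability Average of \cite{bella}, extended to several classes in \cite{tasche}, applies the inverse of the training set matrix $M$ to the average posterior probabilities of the test sample. In our notation it is
$$\widetilde p\ =\ J_0^{-1}\,\frac1n\sum_{t=1}^n\frac{f(\omega_t)}{g_0(\omega_t)},\qquad J_0=\int_{\{g_0>0\}}\frac{ff^T}{g_0}\,d\mu.$$
The following routine bound shows that the failure in Theorem~\ref{th:lower} is not caused by a lack of information in the sample.

\begin{proposition}\label{pr:spa}
Under Assumption~\ref{as:basic}, suppose that $R^2\ge r>0$ and $p_i/\Lambda\le p_i^0\le\Lambda p_i$ for all $i$. Then $\max_i|\widetilde p_i/p_i-1|\le1/2$ with probability at least $1-2k\exp\bigl(-rnp_{\min}/(16\Lambda^2)\bigr)$.
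\end{proposition}

\begin{proof}
Let $\zeta=f(\omega_1)/g_0(\omega_1)$ and $\Theta=\Lambda^2/(rp_{\min})\ge1$. From $g/\Lambda\le g_0\le\Lambda g$ and \eqref{eq:R2} we get
$$J_0^{-1}\preceq\frac\Lambda r\,\diag(p),\qquad\E[\zeta\zeta^T]\preceq\Lambda J_0,\qquad\sum_jp_j\zeta_j^2\le\frac{\Lambda^2}{p_{\min}}.$$
Also $\E[\zeta]=J_0p$. So $Y=(J_0^{-1}\zeta)_i/p_i$ has mean $1$ and satisfies $\E[Y^2]\le\Theta$. By the Cauchy--Schwarz inequality, $|Y|\le\Theta$. Apply Freedman's inequality with $b=2\Theta$, $\sigma^2=n\Theta$ and $z=n/2$, and sum over $i$.
\end{proof}

Consider the models of Theorem~\ref{th:lower} with $k\log k\ll n\le c_1k^{(5-\kappa)/4}$ and $\Lambda$ fixed. With probability tending to $1$, every class then occurs about $n/k$ times in the test sample, and the Scaled Probability Average finds all priors to within a factor of two. Yet every ML estimate declares some class absent. This happens even if there is no dataset shift at all. A failed exact fit in such a sample is therefore no evidence against identical density ratios, nor a reason to drop a class. Theorem~\ref{th:upper} gives sample sizes from which a failure does count against a model with given bounds on $p_{\min}$ and $R^2$.

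\section{Conclusions}
\label{se:concl}

We have determined the power of the number of classes that a sample size must reach, in the worst case, for a correctly specified simple mixture with equal weights to admit an exact fit. If the generalised $R^2$ is bounded below by a constant greater than $1/2$, overlap between the classes costs only a constant factor compared with observing the labels. Below $1/2$ it can cost a power of $k$. The exponent of this extra factor is given by \eqref{eq:rho} and Corollary~\ref{co:main}, and it approaches $1/4$ as the bound on $R^2$ tends to zero.

For $r\le1/2$ we have not determined the factor $k^{o(1)}$. The lower bound is asymptotic and concerns specially built models, so it does not say how large the effect is for a given classifier with a moderate number of classes.

\end{document}
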